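# A short proof of the moment formula for means of neutral-to-the-right priors

Claude

*Autonomous unpublished manuscript*

## Summary

Epifani, Lijoi & Prünster (2003) expressed the integer moments of the mean of a neutral-to-the-right prior as multiple integrals of ratios of Laplace transforms. We derive their formula, with or without fixed points of discontinuity, from a single cancellation. The argument needs no decomposition into increments, no differentiation and no finiteness assumption on the moments. Their two existence criteria are deduced from one pathwise inequality, and their absolute continuity theorem for smoothly time-changed subordinators is obtained by inserting one jump. Their remaining criterion, according to which a finite mean has a density whenever there are infinitely many jumps in every time interval, is shown to be false. We give a valid sufficient condition that covers the generalised gamma and beta-Stacy priors.

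*Some key words*: Absolute continuity; Bayesian nonparametrics; Exponential functional; Increasing additive process; Moment formula; Neutrality to the right.

## 1. Introduction

The exponential functional of a process $\Phi$,

$$I=\int_0^{+\infty}e^{-\Phi_t}\,dt,$$

seldom has an explicit distribution, so that much of what is known about it comes from its moments. For subordinators these were found by Urbanik (1992) and Carmona et al. (1997). Bayesian survival analysis calls for more general processes. A neutral-to-the-right prior (Doksum, 1974) selects a survival function $S_t=e^{-\Phi_t}$, where $\Phi$ is increasing with independent, generally nonstationary, increments, and $I$ is then the expected lifetime. Under the posterior, $\Phi$ also jumps at the uncensored observations (Ferguson & Phadia, 1979).

This setting was studied by Epifani et al. (2003), henceforth ELP. Their central theorem, Proposition 5, is a formula for $E(I^n)$. It is accompanied by criteria for finiteness, in their Propositions 1 and 4, and for absolute continuity, in their Propositions 2 and 3.

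We know of two routes to the moment formula. ELP sum $\Phi_{t_1}+\cdots+\Phi_{t_n}$ by parts, factorise over $n$ independent increments, write the Laplace transform of each increment as a quotient, and regroup the factors. Salminen & Vostrikova (2018, Proposition 2.5) argue in the same way. The second route, in Theorem 2.3 of the latter paper, follows Carmona et al. (1997). It differentiates a power of the tail integral on a finite horizon and establishes a recursion, together with finiteness, by induction; it also applies to noninteger orders and nonmonotone processes, which are not our concern. The product form of the integrand appears as well in James (2006, Lemma 5.1) and, for shock models, in Mai et al. (2016).

Our proof looks only at the effect of deleting the earliest factor from $E(S_{t_1}\cdots S_{t_n})$. Everything that happens after $t_1$ contributes the same constant before and after the deletion. That constant cancels and never has to be computed. The cancellation is the one that underlies the recursion of Salminen & Vostrikova (2018, equation (8)). The simplification consists in making it before integrating over time, when all quantities are bounded. This removes the rearrangements of the first route and the calculus and integrability arguments of the second. The earlier proofs are not long, so the saving is one of several steps; what remains is a single identity and Tonelli's theorem.

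The saving is larger for the accompanying results. We prove Propositions 1, 2 and 4 of ELP without the strong law of large numbers, discretisation or the density theorem of Carmona et al. (1997). Their Proposition 3 is the one proposition that we do not recover, because it is false as stated.

Notation and tools are set out in § 2, and the results in § 3. Section 4 treats two standard priors and the counterexample. All proofs are collected in the Appendix, where each can be read independently of the others.

## 2. Exponential functionals and random survival functions

Let $\nu$ be a measure on $(0,+\infty)^2$ and put $\nu_t(dx)=\nu((0,t]\times dx)$. Suppose that, for every $t$, we have $\int(x\wedge1)\,\nu_t(dx)<+\infty$ and $\nu(\{t\}\times(0,+\infty))=0$. If $\Pi$ is a Poisson random measure with intensity $\nu$, then

$$\xi_t=\int_{(0,t]\times(0,+\infty)}x\,\Pi(ds,dx)$$

is an increasing additive process without drift, and in law every such process arises in this way (Sato, 1999, § 19). As in ELP, the process is called parameterised if $\nu_t=\gamma(t)\eta$, where $\eta$ is a Lévy measure and $\gamma$ is continuous and increases from $0$ to $+\infty$. In that case we write $\psi(\lambda)=\int(1-e^{-\lambda x})\,\eta(dx)$.

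Let $s_1,s_2,\ldots$ be fixed times, possibly none, and let $J_1,J_2,\ldots$ be nonnegative random variables, independent of each other and of $\Pi$. Set

$$\Phi_t=\xi_t+\sum_{i:s_i\leqslant t}J_i,\qquad S_t=e^{-\Phi_t},\qquad A_t=\int_0^tS_u\,du,\qquad I=A_\infty,$$

where $\Phi_t$ is assumed almost surely finite for each $t$. Thus $S$ is nonincreasing with values in $(0,1]$. When $\Phi_t\to+\infty$, the function $1-S$ is a neutral-to-the-right distribution function with mean $I$.

Two standard facts suffice for the moment formula. The first is neutrality: for each $t$,

$$S_t\ \text{ is independent of }\ (S_u/S_t)_{u\geqslant t}.\tag{1}$$

The second is the Lévy–Khintchine formula: for $\lambda\geqslant0$,

$$E(S_t^\lambda)=\exp\left\{-\int_0^{+\infty}(1-e^{-\lambda x})\,\nu_t(dx)\right\}\prod_{i:s_i\leqslant t}E(e^{-\lambda J_i}).\tag{2}$$

For the other results we use the substitution $y=A_t$. It gives, for every path and every Borel $f\geqslant0$,

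$$\int_0^{+\infty}f(A_t)S_t\,dt=\int_0^If(y)\,dy.\tag{3}$$

Absolute continuity also requires Mecke's equation (Last & Penrose, 2018, Theorem 4.1): for measurable $h\geqslant0$,

$$E\int h(z,\Pi)\,\Pi(dz)=\int E\{h(z,\Pi+\delta_z)\}\,\nu(dz).\tag{4}$$

## 3. Main results

### 3·1. *Existence of the mean and of its moments*

Both existence criteria come from the same bound, used once with an integer exponent and once with a small one.

**Proposition 1.** *For every $p>0$,*

$$E(I^p)\leqslant p\int_0^{+\infty}t^{p-1}E(S_t^{\,p\wedge1})\,dt.\tag{5}$$

*In particular, the following statements hold.*

(i) *If $n\geqslant1$ and $\int_0^{+\infty}\exp\{-\int(1-e^{-x})\,\nu_{t^{1/n}}(dx)\}\,dt<+\infty$, then $E(I^n)<+\infty$.*

(ii) *Let $\xi$ be parameterised, and suppose that $t\leqslant Ce^{a\gamma(t)}$ for all large $t$, where $C$ is a constant and $0<a<\int x\,\eta(dx)\leqslant+\infty$. Then $E(I^p)<+\infty$ for some $p>0$, so that $I$ is almost surely finite.*

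Part (i) is Proposition 4 of ELP. Their Proposition 1 assumes that $e^{-au}\gamma^{-1}(u)$ has a finite limit, with $0\leqslant a<\int\eta(x,+\infty)\,dx<+\infty$. The last integral equals $\int x\,\eta(dx)$. Taking $u=\gamma(t)+1$, and increasing $a$ slightly if necessary, shows that their hypothesis implies that of (ii).

The pathwise inequality behind (5) is classical for monotone functions. For $p<1$ it is the one that orders the Lorentz spaces; see Stein & Weiss (1971, Ch. V).

### 3·2. *Absolute continuity of the distribution of the mean*

A density exists as soon as one jump is sure to have a smoothly distributed time or a smoothly distributed size.

**Proposition 2.** *Let $B\subset(0,+\infty)^2$ be a Borel set on which $\nu$ is absolutely continuous with respect to either $ds\,\rho(dx)$ or $\rho(ds)\,dx$, for some $\sigma$-finite measure $\rho$. Then*

$$\operatorname{pr}(I\in Z)\leqslant e^{-\nu(B)}$$

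*for every Borel set $Z\subset\mathbb R$ of Lebesgue measure zero. Hence, if $\nu(B)=+\infty$ and $I$ is almost surely finite, the distribution of $I$ is absolutely continuous.*

Proposition 2 of ELP asserts absolute continuity in the parameterised case, under the hypothesis of their Proposition 1, when $\gamma$ is a diffeomorphism. An increasing, everywhere differentiable function is locally absolutely continuous. Therefore $\nu(ds,dx)=\gamma'(s)\,ds\,\eta(dx)$, which has infinite total mass, and their result follows on taking $B=(0,+\infty)^2$.

Varying one jump is an established device. It is an elementary form of the stratification method of Davydov et al. (1998), which was used by Nourdin & Simon (2006) and, for integrals of Lévy processes, by Bertoin et al. (2008). Adding a point to a Poisson measure is the basis of the method of Bouleau & Denis (2009). The device is particularly simple here because the effect of the added point on $I$ is explicit.

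*Remark* 1. The proofs of Propositions 2 and 3 in ELP pass absolute continuity from a monotone sequence of random variables to its limit. This step is invalid: if $U$ is uniform on $(0,1)$, then $1-U/n$ increases to a constant. The argument above supplies a proof of the first of these propositions. The second is refuted in § 4·3.

### 3·3. *Moments of the mean*

We come to the main theorem. For $k=0,1,\ldots$, define

$$G_k(t)=E(S_t^{k+1})/E(S_t^k).$$

**Proposition 3.** *Let $S$ be any right-continuous, nonincreasing process with values in $(0,1]$ that satisfies* (1), *and let $I=\int_0^{+\infty}S_t\,dt$. For every integer $n\geqslant1$,*

$$E(I^n)=n!\int_{0<t_1<\cdots<t_n}\ \prod_{j=1}^nG_{n-j}(t_j)\,dt_1\cdots dt_n,\tag{6}$$

*where both sides may be infinite. For the process $S=e^{-\Phi}$ of* § 2,

$$G_k(t)=\exp\left\{-\int_0^{+\infty}(1-e^{-x})e^{-kx}\,\nu_t(dx)\right\}\prod_{i:s_i\leqslant t}\frac{E(e^{-(k+1)J_i})}{E(e^{-kJ_i})}.\tag{7}$$

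Substituting (7) into (6) gives formula (8) of ELP, and gives their formula (7) when there are no fixed jumps. This is the whole of their Proposition 5, without the assumptions that the moment is finite and that the $J_i$ have densities.

*Remark* 2. Let $X_1,\ldots,X_n$ be lifetimes that, given $S$, are independent with survival function $S$. The proof shows that, for $t_1<\cdots<t_n$,

$$G_{n-j}(t_j)=\operatorname{pr}(X_j>t_j\mid X_{j+1}>t_{j+1},\ldots,X_n>t_n).$$

The integrand in (6) is thus the multiplication rule of probability, applied from the latest time backwards. The factor $e^{-kx}$ in (7) is the familiar posterior update for $k$ observations censored after $t$.

*Remark* 3. Suppose that $\Phi$ is given, and finite, only on a fixed interval $[0,T)$, and let $I=A_T$. The bound (5) and Propositions 2 and 3 hold with all time variables restricted to $[0,T)$, by the same proofs. This accommodates finite horizons and priors on a bounded interval.

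## 4. Examples

### 4·1. *Generalised gamma priors*

These priors are parameterised, with

$$\eta(dx)=\frac{e^{-\tau x}x^{-1-\sigma}}{\Gamma(1-\sigma)}\,dx\qquad(0\leqslant\sigma<1,\ \tau>0).$$

Here $\psi(\lambda)=\{(\tau+\lambda)^\sigma-\tau^\sigma\}/\sigma$, read as $\log(1+\lambda/\tau)$ when $\sigma=0$. The moments are given by (6) with

$$G_k(t)=\exp[-\gamma(t)\{\psi(k+1)-\psi(k)\}].$$

Proposition 2 applies with $\rho(ds)=d\gamma(s)$ and $B=(0,+\infty)^2$. The mean therefore has a density whenever it is almost surely finite, whether or not $\gamma$ is differentiable.

### 4·2. *Beta-Stacy priors*

For the prior of Walker & Muliere (1997) without fixed jumps,

$$\nu(ds,dx)=\frac{e^{-x\beta(s)}}{1-e^{-x}}\,\alpha(ds)\,dx,$$

where $\beta>0$, the measure $\alpha$ is nonatomic, and $\int_0^t\alpha(ds)/\beta(s)$ is finite and tends to $+\infty$ with $t$. Formula (7) becomes

$$G_k(t)=\exp\left\{-\int_0^t\frac{\alpha(ds)}{\beta(s)+k}\right\}.$$

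An exponential jump of rate $\tau_i$ at a fixed time $s_i\leqslant t$, as occurs in the posterior, multiplies this by $(\tau_i+k)/(\tau_i+k+1)$. Since $\nu$ has infinite mass, Proposition 2 with $\rho=\alpha$ gives a density whenever the mean is almost surely finite. The absolute continuity that ELP deduce for this prior from their Proposition 3 is therefore correct.

### 4·3. *A prior whose mean is singular*

Proposition 3 of ELP states that, for any increasing additive process, an almost surely finite $I$ has a density if

$$\int_0^{+\infty}\frac{(\nu_t-\nu_s)(dx)}{1+x^2}=+\infty\qquad(0\leqslant s<t<+\infty).\tag{8}$$

This condition guarantees infinitely many jumps in each interval, but no smoothness of their times or sizes. It is not sufficient, even in the parameterised case.

**Proposition 4.** *There is a parameterised increasing additive process, with $\gamma$ strictly increasing and no fixed jumps, such that* (8) *holds, $E(I)<+\infty$, and $I$ belongs almost surely to a fixed set of Lebesgue measure zero.*

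## Appendix

### *Proofs*

*Proof of Proposition* 1. By (3),

$$I^p=p\int_0^{+\infty}A_t^{p-1}S_t\,dt.$$

Moreover $tS_t\leqslant A_t\leqslant t$. Use the upper bound if $p\geqslant1$ and the lower bound if $p<1$, and take expectations, to obtain (5).

For (i), put $p=n$, substitute $u=t^n$ and apply (2), in which the product is at most one.

For (ii), $\psi(p)/p$ increases to $\int x\,\eta(dx)$ as $p\downarrow0$, so there is a $p\in(0,1)$ with $\psi(p)/a>p$. For large $t$,

$$E(S_t^p)\leqslant e^{-\gamma(t)\psi(p)}\leqslant(C/t)^{\psi(p)/a},$$

and the integral in (5) converges. □

*Proof of Proposition* 2. Adding a point $(s,x)$ to $\Pi$ multiplies $S_t$ by $e^{-x}$ for $t\geqslant s$. It therefore changes $I$ into

$$I^{s,x}=A_s+e^{-x}(I-A_s).$$

Fix a path. We claim that $H=\{(s,x)\in B:I^{s,x}\in Z\}$ is $\nu$-null. If $I=+\infty$, then $H$ is empty, so suppose that $I<+\infty$.

For fixed $s$, the map $x\mapsto I^{s,x}$ is a diffeomorphism onto an interval, since $I>A_s$. Hence $\{x:I^{s,x}\in Z\}$ is Lebesgue-null. For fixed $x$, the condition $I^{s,x}\in Z$ says that $A_s$ belongs to the null set $(Z-e^{-x}I)/(1-e^{-x})$. Taking $f$ in (3) to be the indicator of this set, and recalling that $S>0$, we see that $\{s:I^{s,x}\in Z\}$ is Lebesgue-null. Under either hypothesis on $B$, Fubini's theorem gives $\nu(H)=0$.

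Now (4), applied conditionally on the $J_i$, yields

$$E\{\Pi(B)\,\mathbb I_Z(I)\}=E\{\nu(H)\}=0,$$

where $\mathbb I_Z$ is the indicator of $Z$. Consequently $\operatorname{pr}(I\in Z)\leqslant\operatorname{pr}\{\Pi(B)=0\}=e^{-\nu(B)}$. □

*Proof of Proposition* 3. Fix $t_1<\cdots<t_n$. For each $j$, the variable $V=\prod_{i>j}(S_{t_i}/S_{t_j})\in(0,1]$ is independent of $S_{t_j}$, by (1). Hence, with empty products equal to one,

$$\frac{E(S_{t_j}S_{t_{j+1}}\cdots S_{t_n})}{E(S_{t_{j+1}}\cdots S_{t_n})}=\frac{E(S_{t_j}^{n-j+1})\,E(V)}{E(S_{t_j}^{n-j})\,E(V)}=G_{n-j}(t_j).$$

Multiplying over $j$ gives $E(S_{t_1}\cdots S_{t_n})=\prod_jG_{n-j}(t_j)$. By Tonelli's theorem and symmetry, $E(I^n)$ is $n!$ times the integral of this expectation over $0<t_1<\cdots<t_n$, which proves (6). Formula (7) is the quotient of (2) at $\lambda=k+1$ and $\lambda=k$. □

*Proof of Proposition* 4. We construct $I$ as a very fast limit of discrete random variables.

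Let $N^1,N^2,\ldots$ be independent Poisson processes of unit rate. Let $Q_1,Q_2,\ldots$ list the nondegenerate compact subintervals of $[0,+\infty)$ with rational endpoints. For an interval $Q$, let $\kappa_Q$ be the Cantor distribution mapped affinely onto $Q$; it is a nonatomic probability measure with compact, Lebesgue-null support. Put $\varepsilon_1=1$ and, for numbers $0<\varepsilon_k\leqslant2^{1-k}$ to be chosen, define

$$\zeta^k=\sum_{i\leqslant k}\varepsilon_iN^i,\qquad m_k=\sum_{i\leqslant k}\left(\varepsilon_i\kappa_{Q_i}+\kappa_{[1/\varepsilon_i,\,1+1/\varepsilon_i]}\right),\qquad Y_k=\int e^{-\zeta^k_u}\,m_k(du).$$

Each $Y_k$ is discrete. Indeed, the support $K$ of $m_k$ is compact and null. Thus, almost surely, $\zeta^k$ has finitely many jumps in a bounded interval containing $K$, and none in $K$. The function $g_k(u)=m_k([0,u])$ is constant on each component of the complement of $K$, so it takes only countably many values there. Now $Y_k$ is a finite sum of terms $e^{-z}\{g_k(v)-g_k(u)\}$, where $z$ is an integer combination of $\varepsilon_1,\ldots,\varepsilon_k$ and each of $u,v$ is either zero or outside $K$. Such sums form a fixed countable set.

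Let $b=1-e^{-1}$. We have $0\leqslant e^{-\zeta^k_u}-e^{-\zeta^{k+1}_u}\leqslant\varepsilon_{k+1}N_u^{k+1}$ and $E(e^{-\zeta_u^{k+1}})\leqslant E(e^{-N_u^1})=e^{-bu}$. Therefore

$$E|Y_{k+1}-Y_k|\leqslant\varepsilon_{k+1}\int u\,m_k(du)+\varepsilon_{k+1}+e^{-b/\varepsilon_{k+1}}.\tag{A1}$$

Choose the constants recursively, starting from $D_0=\varnothing$. Given $\varepsilon_1,\ldots,\varepsilon_k$, take a finite set $D_k\supset D_{k-1}$ with $\operatorname{pr}(Y_k\notin D_k)\leqslant2^{-k}$, and let $d_k$ be its cardinality. Then take $\varepsilon_{k+1}\leqslant2^{-k}$ so small that the right-hand side of (A1) is at most $4^{-k}/d_k$.

The limit $\zeta=\sum_k\varepsilon_kN^k$ is a subordinator with Lévy measure $\eta=\sum_k\delta_{\varepsilon_k}$. The increasing limit $m$ of the $m_k$ is locally finite and nonatomic, charges every nondegenerate interval and has infinite mass. Hence $u\mapsto m([0,u])$ is an increasing homeomorphism of $[0,+\infty)$. Let $\gamma$ be its inverse and set $\xi_t=\zeta_{\gamma(t)}$. This process is parameterised, and it satisfies (8) because $\gamma$ is strictly increasing and $\eta((0,1])=+\infty$. Furthermore,

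$$I=\int e^{-\zeta_u}\,m(du)\leqslant\int e^{-N_u^1}\,m(du),$$

and the expectation of the last integral is at most $\sum_k(\varepsilon_k+e^{-b/\varepsilon_k})<+\infty$.

With $e^{-N^1}$ as dominating function, dominated convergence gives $Y_k\to I$ almost surely. It follows that

$$E|I-Y_k|\leqslant\sum_{j\geqslant k}4^{-j}/d_j\leqslant2\times4^{-k}/d_k.$$

Let $U_k$ be the set of points within distance $2^{-k}/d_k$ of $D_k$. Its Lebesgue measure is at most $2^{1-k}$, and Markov's inequality gives $\operatorname{pr}(I\notin U_k)\leqslant3\times2^{-k}$. By the Borel–Cantelli lemma, $I$ belongs almost surely to $\bigcup_r\bigcap_{k\geqslant r}U_k$, which has Lebesgue measure zero. □

## References

Bertoin, J., Lindner, A. & Maller, R. (2008). On continuity properties of the law of integrals of Lévy processes. In *Séminaire de Probabilités XLI*, Lecture Notes in Mathematics **1934**, pp. 137–59. Berlin: Springer.

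Bouleau, N. & Denis, L. (2009). Energy image density property and the lent particle method for Poisson measures. *J. Funct. Anal.* **257**, 1144–74.

Carmona, P., Petit, F. & Yor, M. (1997). On the distribution and asymptotic results for exponential functionals of Lévy processes. In *Exponential Functionals and Principal Values Related to Brownian Motion*, Ed. M. Yor, pp. 73–126. Madrid: Biblioteca de la Revista Matemática Iberoamericana.

Davydov, Yu. A., Lifshits, M. A. & Smorodina, N. V. (1998). *Local Properties of Distributions of Stochastic Functionals*. Providence, RI: American Mathematical Society.

Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Ann. Prob.* **2**, 183–201.

Epifani, I., Lijoi, A. & Prünster, I. (2003). Exponential functionals and means of neutral-to-the-right priors. *Biometrika* **90**, 791–808.

Ferguson, T. S. & Phadia, E. G. (1979). Bayesian nonparametric estimation based on censored data. *Ann. Statist.* **7**, 163–86.

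James, L. F. (2006). Poisson calculus for spatial neutral to the right processes. *Ann. Statist.* **34**, 416–40.

Last, G. & Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge: Cambridge University Press.

Mai, J.-F., Schenk, S. & Scherer, M. (2016). Exchangeable exogenous shock models. *Bernoulli* **22**, 1278–99.

Nourdin, I. & Simon, T. (2006). On the absolute continuity of Lévy processes with drift. *Ann. Prob.* **34**, 1035–51.

Salminen, P. & Vostrikova, L. (2018). On moments of integral exponential functionals of additive processes. arXiv:1803.04859.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge: Cambridge University Press.

Stein, E. M. & Weiss, G. (1971). *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton, NJ: Princeton University Press.

Urbanik, K. (1992). Functionals of transient stochastic processes with independent increments. *Studia Math.* **103**, 299–315.

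Walker, S. & Muliere, P. (1997). Beta-Stacy processes and a generalization of the Pólya-urn scheme. *Ann. Statist.* **25**, 1762–80.
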